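# Receiver-Transmitter Feedback Can Almost Double the Capacity of a Relay Network with Noiseless Relay Observations

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In a semi-deterministic relay network, the sender can compute everything that the relays observe. With one relay, feedback from the receiver to the sender is then known to be useless. We show that with two relays it can increase the capacity. With sufficiently many relays and large alphabets, it can multiply the capacity by a factor arbitrarily close to two, which is best possible. Both results hold even though the relays are fed by noiseless links and cannot hear one another. The main tool is a converse showing that relays which must agree on every hash of a symbol can do little better than repeat symbols.**

*Keywords- relay network; receiver-transmitter feedback; semi-deterministic network; diamond network; converse.*

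## I. INTRODUCTION

Cover and El Gamal showed that the cut-set bound of the relay channel is achievable when the relay has feedback from the receiver [1]. If the feedback reaches only the sender, the capacity is unknown in general, and achievable rates were given in [2] and [3]. One solved case is the semi-deterministic relay channel. There the cut-set bound is achieved without feedback [4], so feedback gives no gain.

Tebbi, Mirmohseni, Ahmadian Attari, and Aref [5] recalled this fact and studied receiver-transmitter feedback for two relays that exchange no information. In their scheme, the sender uses the feedback to learn the relays' compression indices and then cooperates in sending them. Schemes for larger networks appear in [6], and an additive bound on the value of feedback links in Gaussian networks appears in [7].

The simplest semi-deterministic network with several relays is the diamond network, in which noiseless links are followed by a multiple-access channel. Its capacity without feedback was bounded in [8] and [9]. Feedback is known to help in two related problems, the semi-deterministic broadcast channel [10] and the computation of a sum over an erasure multiple-access channel [11]. However, we know of no work on the following question raised by [5]: if the sender has nothing to learn about its relays, can feedback still increase the rate of a single message?

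In this paper we show that it can as soon as there are two relays, and we determine the largest possible gain when the number of relays is unrestricted. The gain arises when the relay inputs must satisfy a joint constraint. Separate relays can retransmit a lost symbol without violating the constraint, but they may be unable to replace retransmission by an erasure code.

The limiting factor is two, as for Gaussian channels with colored noise [12] and for adaptive probing of submodular functions [13]. The upper bound is the argument of Bradac, Singla, and Zuzic [13] written in entropies, and we do not claim it as a contribution. In their extremal example, a strategy is required to follow a path. A memoryless network imposes no such rule, and our task is to bound arbitrary block codes at the relays using only the link rates.

Section II gives the model, and Section III states the results. They are proved in Section IV, with the supporting inequalities in the appendices. Section V concludes the paper.

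## II. PRELIMINARIES AND DEFINITIONS

All alphabets are finite, and entropies are in bits. We write $[n]=\{1,\dots,n\}$ and $A_T=(A_i)_{i\in T}$. Functions and arithmetic operations act on sequences coordinatewise, so $f(A_T)=(f(A_i))_{i\in T}$.

*Definition 1:* A $K$-relay network is a memoryless channel $p(y_0,\dots,y_K|x_0,\dots,x_K)$. The sender transmits $X_0$, the receiver observes $Y_0$, and at time $i$ relay $k$ transmits a function $X_{k,i}$ of $Y_k^{i-1}$. The message $W$ is uniform on $[2^{nR}]$. Without feedback, $X_{0,i}$ is a function of $W$. With receiver-transmitter feedback, it is a function of $(W,Y_0^{i-1})$. The corresponding capacities, under vanishing average error probability, are $C$ and $C_{\rm fb}$.

*Definition 2:* The network is *semi-deterministic* if $Y_1,\dots,Y_K$ are functions of $(X_0,\dots,X_K)$. It is a *diamond network* if $X_0=(Y_1,\dots,Y_K)$, where $Y_k$ is a string of $L_k$ bits, and $Y_0$ is drawn from a channel $p(y_0|x_1,\dots,x_K)$.

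Diamond networks are semi-deterministic. We denote by $\gamma_K$ the supremum of $C_{\rm fb}/C$ over $K$-relay diamond networks with $C>0$. It is nondecreasing in $K$, since idle relays can be added.

## III. MAIN RESULTS

Let $\mathbb F$ be the field with $2^{3m}$ elements. A point $(\xi,\zeta)\in\mathbb F^2$ and a line $(\eta,\omega)\in\mathbb F^2$ are *incident* if $\omega=\zeta+\xi\eta$.

*Theorem 1:* Consider the two-relay diamond network with $L_1=L_2=4m+1$, in which $X_1$ is a point and $X_2$ is a line. If they are incident, then $Y_0=(X_1,X_2)$ with probability $2/3$. In all other cases $Y_0$ is an erasure. Then

$$C_{\rm fb}=6m,\qquad C\le \frac{23}{4}m+\frac{25}{12}. \tag{1}$$

In particular, $C_{\rm fb}>C$ for $m\ge9$.

*Theorem 2:* For every $\varepsilon>0$ there is a diamond network, with a number of relays and alphabets depending on $\varepsilon$, such that

$$C_{\rm fb}>(2-\varepsilon)\,C. \tag{2}$$

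*Remark 1:* Every semi-deterministic network satisfies $C_{\rm fb}\le2C$, and every two-relay diamond network satisfies $C_{\rm fb}\le\frac43C$ (see Appendix D). Together with [4], this gives

$$\gamma_1=1,\qquad \frac{24}{23}\le\gamma_2\le\frac43,\qquad \lim_{K\to\infty}\gamma_K=2. \tag{3}$$

*Remark 2:* The scheme of [5] cannot produce these gains, because here the sender can compute the relays' indices without feedback.

*Remark 3:* Little feedback is needed. Theorem 1 uses only the erasure flags. In Theorem 2, the feedback rate can be made an arbitrarily small fraction of the capacity.

## IV. PROOFS

Both achievability proofs use the following block Markov scheme.

*Lemma 1:* In a diamond network, let $A$ be a finite random variable. Suppose that in $M$ uses of the multiple-access channel, the inputs $X_{k,t}$ are chosen as functions of $(A,Y_0^{t-1})$. If $H(X_k^M)<ML_k$ for every $k$, then $C_{\rm fb}\ge I(A;Y_0^M)/M$.

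*Proof:* We send $B$ messages in $B+2M$ blocks, each made of $M$ slots of length $\ell$.

*Random coding:* Fix $R'<I(A;Y_0^M)$. For each message, draw $2^{\ell R'}$ codewords of length $\ell$ i.i.d. from $p(a)$.

*Encoding:* The given strategy is run on each of the $\ell$ symbols of the chosen codeword. Step $t$ of message $j$ takes place in slot $t$ of block $j+2t$. During block $j+2t-1$, the sender already knows the outputs of the earlier steps. It sends relay $k$ the index of its next $\ell$ inputs in the conditionally typical set, using $\ell(H(X_{k,t}|X_k^{t-1})+\epsilon)$ bits. Each block carries at most one description for each $t$, so the links suffice for small $\epsilon$.

*Decoding:* The receiver uses joint typicality for the channel $A\to Y_0^M$. If the relays are given their correct inputs, the $\ell$ runs are i.i.d. on average over the codebook. Hence the probability that any description or any decoding fails tends to zero as $\ell\to\infty$. Letting $B\to\infty$ gives the rate $R'/M$. ∎

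*Proof of Theorem 1:* There are $2^{9m}$ incident pairs. Either member of such a pair takes $6m$ bits to describe, or $3m$ bits when the other is known.

*With feedback:* Let $A$ be a list of $M$ independent uniform incident pairs. At each step, send the first pair not yet delivered. Then $I(A;Y_0^M)=6mM$. Describing the erasure pattern first gives

$$H(X_k^M)\le Mh_2(1/3)+6m(1+2M/3),$$

where $h_2$ is the binary entropy. This is below $M(4m+1)$ for large $M$, so $C_{\rm fb}\ge6m$ by Lemma 1.

Conversely, let $p^*$ be the output law for a uniform incident input. The divergence $D(p(\cdot|x_1,x_2)\|p^*)$ is $6m$ for incident inputs and $\log 3$ for the others. Thus the point-to-point channel $(X_1,X_2)\to Y_0$ has capacity $6m$, and $C_{\rm fb}\le 6m$.

*Without feedback:* Consider codes of rate $R$ with vanishing error probability, and put $W_k=Y_k^n$. Give each time an independent uniform color in $\{0,1,2\}$. Let $T_j$ be the set of times of color $j$ at which the inputs are incident.

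All entropies below are conditioned on the colors and on the set of incident times, which reveals at most $n$ bits about $W$. Erasing any one color simulates the channel. By Fano's inequality, for $j\ne j'$,

$$H(X_{1,T_j\cup T_{j'}},X_{2,T_j\cup T_{j'}})\ge a:=nR-n-o(n). \tag{4}$$

In particular, $H(W_1,W_2)\ge a$.

Put $Q=(X_{1,T_1},X_{2,T_2})$. On any $T_j$, describing one relay's inputs given the other's costs at most $3m\,\mathbb E|T_j|\le nm$ bits. Therefore

$$H(W_k,Q)\le n(5m+1),\qquad H(Q)\ge a-2nm. \tag{5}$$

Write $P_k=X_{k,T_0}$. Since $Q$ is a function of $(W_1,W_2)$, (5) gives

$$I(P_1;P_2|Q)\le I(W_1;W_2|Q)\le n(12m+2)-2a. \tag{6}$$

The triple $(P_1,W_2,Q)$ determines both inputs on $T_0\cup T_1$. Hence

$$H(P_1|P_2,Q)\ge H(P_1|W_2,Q)\ge a-n(5m+1), \tag{7}$$

and the same bound holds for $H(P_2|P_1,Q)$. On the other hand, two distinct lines share at most one point, and this implies

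$$H(P_1|P_2,Q)+H(P_2|P_1,Q)\le I(P_1;P_2|Q)+\frac n3(3m+1). \tag{8}$$

Inequality (8) is proved in Appendix A. Combining (6)-(8) gives $4a\le n(23m+13/3)$, which proves (1). ∎

For Theorem 2 we need a stronger converse. Suppose that a sequence consists of independent symbols, each repeated at some positions. The entropy on a set of positions is then the total entropy of the symbols that occur there. The next lemma says that the hashes of *every* random sequence behave approximately in this way, given side information whose size does not depend on the alphabet.

*Lemma 2:* Let $A^n$ be any random sequence over a finite set $\mathcal A$, and let $\mathbb F$ be the field with $2^m$ elements. There are a random variable $U$ with $I(U;A^n)\le2m^2n$ and a function $\rho$ on the subsets of $[n]$ with the following properties.

1. $\rho(T)$ is at most the average of $H(f(A_T))$ over all functions $f:\mathcal A\to\mathbb F$.
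2. $H(\chi(A_T)|U)\le\rho(T)$ for every $T$ and every function $\chi:\mathcal A\to\mathbb F$.
3. For any $B_1,\dots,B_r\subseteq[n]$ there are weights $\mu_\tau\ge0$, indexed by $\tau\subseteq[r]$, such that for all $\mathcal S\subseteq[r]$,

$$\Big|\,\rho\Big(\bigcup_{l\in\mathcal S}B_l\Big)-\sum_{\tau:\,\tau\cap\mathcal S\neq\emptyset}\mu_\tau\Big|\le \big(2^r(r+13)+2r\big)n. \tag{9}$$

The proof is in Appendix B. The error in (9) does not depend on $m$, whereas $\rho$ can be as large as $mn$.

*Proof of Theorem 2:* Fix an integer $d\ge2$, and put $\delta=1/d$, $M=d^2$, and $b=d^3$. Let $m$ be a multiple of $Mb^M$, and let $\mathbb F$ be the field with $2^m$ elements. Constants in $O(\cdot)$ depend only on $d$.

*The tables:* A *label* is a word over $[b]$ of length $0,\dots,M-1$. Let $\mathcal W$ be the set of words of length $1,\dots,M$. A *cell* is a map $z:\mathcal W\to[d]$, and a word $w$ is *marked* in $z$ if $z(w)=1$. There are $D=d^{|\mathcal W|}$ cells. In a uniformly chosen cell, the words are marked independently with probability $\delta$.

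An *entry* is a pair $(z,u)$, where $u$ is a nonempty label marked in $z$. A *table* assigns $m^2$ elements of $\mathbb F$ to each entry. Let $\mathcal A$ be the set of tables.

A word $w\in\mathcal W$ *reveals* the entry $(z,u)$ if $w$ is marked in $z$ and $u$ is the longest nonempty proper prefix of $w$ marked in $z$. Thus $w$ reveals exactly $\delta D(1-(1-\delta)^{|w|-1})$ entries.

*The network:* A main relay transmits a label $V$ and a table $A$. Its link rate exceeds the logarithm of its alphabet size. In addition, there is a relay $(u,f)$ for every nonempty label $u$ and every function $f:\mathcal A\to\mathbb F$. It has input alphabet $\mathbb F$ and link rate

$$L_u=\frac{m}{Mb^{|u|}}+1 .$$

A channel use is *valid* if relay $(u,f)$ transmits $f(A)$ for every nonempty prefix $u$ of $V$, including $V$ itself, and for every $f$. An invalid use produces an erasure. In a valid use, the channel draws a uniform state $S\in[b]$. It outputs $V$, $S$, and the values of $A$ at the entries revealed by the word $VS$.

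*With feedback:* Let $A$ be uniform. At step $t\in[M]$, the main relay sends $A$ and $V_t=S_1\cdots S_{t-1}$. Relay $(u,f)$ sends $f(A)$ if $u$ is a prefix of $V_t$, and zero otherwise. Its input sequence has entropy at most $1+mb^{-|u|}<ML_u$.

The words $S_1\cdots S_t$ form a chain. In each cell, every marked word of the chain after the first reveals the entry of the preceding marked word. So no entry is revealed twice, and at least $\delta D(M-d)$ entries are revealed in all. Each holds $m^3$ bits. By Lemma 1,

$$C_{\rm fb}\ge\delta Dm^3(1-\delta). \tag{10}$$

Only the states need to be fed back.

*Without feedback:* Consider codes of rate $R$ with vanishing error probability. All relay inputs are now independent of the states. Let $\Lambda$ record the label and the validity of every use.

For each label $v$, draw an independent uniform permutation $\pi_v$ of $[b]$, and define $\pi(vs)=v\,\pi_v(s)$. We may generate the channel state at time $i$ as $\pi_{V_i}(S_i)$, with $S_i$ i.i.d. uniform, since this does not change its joint law with the inputs. Note that $H(\Lambda,S^n,\pi)=O(n)$.

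Fix $\Lambda=\lambda$ and apply Lemma 2 to the conditional law of the tables $A^n$. Then fix $S^n$ and apply (9) to the disjoint sets

$$B_w=\{i:\text{use } i\text{ is valid and }V_iS_i=w\},\qquad w\in\mathcal W.$$

This gives weights $\mu_\tau$, indexed by $\tau\subseteq\mathcal W$, which depend on $(\lambda,S^n)$ but not on $\pi$.

Let $\mathcal T(\tau)$ be the set of nonempty proper prefixes of words in $\tau$. We first bound the weighted sizes of $\tau$ and $\mathcal T(\tau)$. Since $\rho(B_w)\le m|B_w|$, summing (9) over singletons gives

$$\sum_\tau\mu_\tau|\tau|\le mn+O(n). \tag{11}$$

For a nonempty label $u$, let $I_u$ be the union of the sets $B_w$ for which $u$ is a proper prefix of $w$. Relay $(u,f)$ transmits $f(A_i)$ at every $i\in I_u$, so $H(f(A_{I_u})|\Lambda)\le nL_u$ for every $f$. Property 1 gives $\mathbb E\rho(I_u)\le nL_u$. Since $\sum_uL_u\le m+O(1)$, summing (9) over $u$ gives

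$$\mathbb E\sum_\tau\mu_\tau|\mathcal T(\tau)|\le mn+O(n). \tag{12}$$

Next we bound the output entropy. Given $(\lambda,S^n,\pi)$, the receiver sees entry $e$ of $A_i$ exactly for $i$ in the fixed set

$$T_e=\bigcup\{B_w:\pi(w)\text{ reveals }e\}.$$

Let $G(\tau)$ be the number of entries revealed by at least one word of $\tau$, divided by $D$. Apply property 2 to each of the $m^2$ field elements of each entry, and then apply (9). The conditional entropy of $Y_0^n$ is at most

$$2m^2n+m^2\sum_e\rho(T_e)\le Dm^2\sum_\tau\mu_\tau\,G(\pi(\tau))+O(m^2n). \tag{13}$$

Appendix C shows that, for every $\tau$,

$$\mathbb E_\pi\,G(\pi(\tau))\le\delta\Big(\frac14+\frac1{d-1}\Big)\big(|\tau|+|\mathcal T(\tau)|\big). \tag{14}$$

By Fano's inequality, $nR\le H(Y_0^n)+o(n)$. Combining (11)-(14) therefore gives

$$C\le\delta Dm^3\Big(\frac12+\frac2{d-1}\Big)+O(m^2). \tag{15}$$

From (10) and (15),

$$\liminf_{m\to\infty}\frac{C_{\rm fb}}{C}\ge\frac{2(d-1)^2}{d(d+3)} .$$

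Taking $d$ large proves (2). ∎

## V. CONCLUSION

Receiver-transmitter feedback is useless in a semi-deterministic network with one relay, but it can increase the capacity with two. Over all numbers of relays, the supremum of the gain is exactly a factor of two, and diamond networks approach it. The networks of Theorem 2 are very large. The value of $\gamma_2$ and the speed at which $\gamma_K$ approaches two remain open.

## APPENDIX A

### PROOF OF (8)

Incident pairs are a standard example of mutual information that cannot be extracted [14]. Our use of three colors was suggested by the theorem of [15] that a tensor product with the uniform matroid $U_{2,3}$ forces Ingleton's inequality; see also [16]. The conditional copy used below is the device of [17].

Fix the conditioning, so that $T_0$ is fixed. Let $P_2'$ be a conditionally independent copy of $P_2$ given $(P_1,Q)$. Let $J\subseteq T_0$ be the set of times at which $P_2'$ and $P_2$ differ. Describing $J$, and then the lines on $J$, gives

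$$H(P_2|P_1,Q)=H(P_2|P_2',P_1,Q)\le|T_0|+3m\,\mathbb E|J|.$$

On $J$, the two distinct lines determine the point. Elsewhere, the point takes $3m$ bits given the line. Moreover,

$$I(P_1;P_2'|P_2,Q)\le I(P_1,P_2;P_2'|Q)=I(P_1;P_2|Q).$$

Hence

$$H(P_1|P_2,Q)\le I(P_1;P_2|Q)+3m\,\mathbb E|T_0\setminus J|.$$

Adding the two bounds and averaging, with $\mathbb E|T_0|\le n/3$, proves (8). ∎

## APPENDIX B

### PROOF OF LEMMA 2

A linear code closed under coordinatewise products is a direct sum of repetition codes (see, e.g., [18]). We prove an entropic counterpart. The first step is the pigeonhole argument used in correlation rounding [19].

*Choice of $U$:* Let $\Phi=(f_1,\dots,f_{2m+1})$ be independent uniform functions $\mathcal A\to\mathbb F$, independent of $A^n$. By exchangeability,

$$h_t=H\big(f_{t+1}(A^n)\,\big|\,f_1(A^n),\dots,f_t(A^n),\Phi\big)$$

is nonincreasing in $t$, and $h_0\le mn$. So some even $t\le2m-2$ satisfies $h_t-h_{t+2}\le n$. Put

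$$U_0=(\Phi,f_1(A^n),\dots,f_t(A^n)),\qquad(\xi,\eta,\zeta)=(f_{t+1}(A^n),f_{t+2}(A^n),f_{t+3}(A^n)).$$

Define $U=(U_0,\xi)$ and $\rho(T)=H(\xi_T|U_0)$. Then $I(U;A^n)\le(t+1)mn\le2m^2n$, and property 1 holds. For fixed $\chi$, replacing $f_{t+1}$ by $\chi+f_{t+1}$ preserves the law of $\Phi$. Therefore

$$H(\chi(A_T)|U)\le H\big((\chi+f_{t+1})(A_T)\,\big|\,U_0\big)=\rho(T),$$

which is property 2.

From now on, all entropies and copies are conditioned on $U_0$, and $h=h_t$. Applying a fixed bijection of $\mathbb F^3$ to the values of $(f_{t+1},f_{t+2},f_{t+3})$ also preserves the law of $\Phi$. So in each of the triples

$$(\xi,\eta,\zeta),\quad(\xi,\xi+\eta,\zeta),\quad(\xi,\eta,\xi+\zeta),\quad(\xi,\eta,\zeta+\xi\eta),$$

every member has entropy $h$, and its mutual information with the other two is at most $n$.

*Splitting at one set:* We claim that for each $B\subseteq[n]$ there is a random set $Z\supseteq B$ such that

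$$H(\xi_Z|\xi_B,Z)\le2n,\qquad I(\xi_Z;\xi_{Z^c}|Z)\le13n. \tag{16}$$

Let $\xi'$ be a conditionally independent copy of $\xi$ given $(\xi_B,\eta,\zeta)$, and let $Z=\{i:\xi_i'=\xi_i\}$. Then $Z\supseteq B$ and $H(Z)\le n$. The first bound follows from

$$H(\xi_Z|\xi_B,Z)\le I(\xi;\xi'|\xi_B,Z)\le I(\xi;\xi'|\xi_B)+n\le I(\xi;\eta,\zeta|\xi_B)+n\le 2n.$$

For the second, put $\Xi=(\xi,\xi')$. The copy satisfies $I(\xi';\eta,\zeta|\xi)\le I(\xi;\eta,\zeta|\xi_B)\le n$, so $I(\Xi;\eta,\zeta)\le2n$. Consequently,

$$I(\eta;\Xi)\le2n,\qquad I(\zeta;\eta,\Xi)\le3n. \tag{17}$$

Let $\omega=\zeta+\xi\eta$ and $\omega'=\zeta+\xi'\eta$. Both have entropy $h$, and they agree on $Z$. Thus

$$H(\omega,\omega'|\Xi)\le2h-H(\omega_Z|\Xi)\le2h-H(\zeta_Z|\eta,\Xi).$$

Outside $Z$ we have $\eta=(\omega-\omega')/(\xi-\xi')$. Thus

$$H(\omega,\omega'|\Xi)\ge H(\eta_{Z^c},\omega|\Xi)\ge H(\eta_{Z^c}|\Xi)+H(\zeta|\eta,\Xi).$$

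Since $Z$ is a function of $\Xi$, (17) gives

$$H(\eta_{Z^c}|\Xi)\ge H(\eta_{Z^c}|Z)-2n,\quad H(\zeta_Z|\eta,\Xi)\ge H(\zeta_Z|Z)-3n,\quad H(\zeta|\eta,\Xi)\ge h-3n.$$

Combining the last three displays,

$$H(\zeta_Z|Z)+H(\eta_{Z^c}|Z)\le h+8n. \tag{18}$$

To return to $\xi$, observe that

$$H(\xi_Z|Z)\le H(\xi_Z|\xi+\zeta,Z)+I(\xi;\xi+\zeta|Z)\le H(\zeta_Z|Z)+2n.$$

In the same way, $H(\xi_{Z^c}|Z)\le H(\eta_{Z^c}|Z)+2n$. Together with (18) and $H(\xi|Z)\ge h-n$, this proves (16).

*The weights:* Construct $Z_1,\dots,Z_r$ for $B_1,\dots,B_r$, drawing the copies independently given $(\xi,\eta,\zeta)$. Let $\Gamma=(Z_1,\dots,Z_r)$, so that $H(\Gamma)\le rn$. Define

$$N_\tau=\big\{i:\{l:i\in Z_l\}=\tau\big\},\qquad\mu_\tau=H(\xi_{N_\tau}|\Gamma).$$

Fix $\mathcal S$, and let $B_{\mathcal S}$ and $Z_{\mathcal S}$ be the unions of the $B_l$ and of the $Z_l$ over $l\in\mathcal S$. The first bound in (16) gives

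$$\rho(B_{\mathcal S})-rn\le H(\xi_{Z_{\mathcal S}}|\Gamma)\le\rho(B_{\mathcal S})+2rn.$$

The second gives $I(\xi_{Z_l};\xi_{Z_l^c}|\Gamma)\le(r+13)n$.

Now cut $Z_{\mathcal S}$ by $Z_1$, cut the resulting pieces by $Z_2$, and so on. Each of the $2^r-1$ cuts increases the sum of the conditional entropies of the pieces by an amount between $0$ and $(r+13)n$. Apart from empty sets, the final pieces are the $N_\tau$ with $\tau\cap\mathcal S\ne\emptyset$. This proves (9). ∎

## APPENDIX C

### PROOF OF (14)

The map $\pi$ changes only the last letter of a word. Hence $|\pi(\tau)|=|\tau|$ and $\mathcal T(\pi(\tau))=\mathcal T(\tau)=:\mathcal T$. We call $v$ the parent of $vs$.

First consider a set $\sigma\subseteq\pi(\tau)$ disjoint from $\mathcal T$. Its words are leaves attached to the tree $\mathcal T\cup\{\emptyset\}$. Choose a cell uniformly. For a node $u$ of this tree, let $y_u$ be the probability that there is no marked $w\in\sigma$ below $u$ with all words strictly between $u$ and $w$ unmarked. If $u$ has $k_u$ children in $\sigma$, independence of the marks gives

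$$G(\sigma)=\delta\sum_{u\in\mathcal T}(1-y_u),\qquad y_u=(1-\delta)^{k_u}\prod_{u'\in\mathcal T\text{ child of }u}\big(\delta+(1-\delta)y_{u'}\big).$$

All $y_u$ are positive. Put $x_u=(1-y_u)/y_u$, so that $\delta+(1-\delta)y_u=y_u(1+\delta x_u)$. Multiplying the recursions over all nodes gives

$$(1-\delta)^{|\sigma|}\prod_{u\in\mathcal T}(1+\delta x_u)=y_\emptyset\le1.$$

Hence $\sum_{u\in\mathcal T}\ln(1+\delta x_u)\le|\sigma|\delta/(1-\delta)$. For $x\ge0$,

$$\frac{x}{1+x}\le\frac{1+\min(x,3)}4,\qquad\delta\min(x,3)\le(1+3\delta)\ln(1+\delta x).$$

Since $1-y_u=x_u/(1+x_u)$, we obtain

$$G(\sigma)\le\frac\delta4|\mathcal T|+\frac{\delta(1+3\delta)}{4(1-\delta)}|\sigma|=\frac\delta4|\mathcal T|+\delta\Big(\frac14+\frac1{d-1}\Big)|\sigma|. \tag{19}$$

Now call a label *heavy* if it has more than $d^2$ children in $\tau$, or equivalently in $\pi(\tau)$. The function $G$ is subadditive, and we divide $\pi(\tau)$ into three parts.

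1. *Words with a heavy parent.* The children of one label together reveal at most one entry in each cell. So this part contributes at most $\delta^2$ per word.
2. *Other words that lie in $\mathcal T$.* A word of $\mathcal T$ whose parent is not heavy belongs to $\pi(\tau)$ with probability at most $d^2/b=\delta$, and it contributes at most $\delta$. So this part contributes at most $\delta^2|\mathcal T|$ in expectation.
3. *The remaining words.* They form a set $\sigma$ to which (19) applies.

Adding the three contributions and using $\delta\le1/(d-1)$ proves (14). ∎

## APPENDIX D

### THE UPPER BOUNDS IN REMARK 1

*Any number of relays:* We follow the argument of [13]. Fix a feedback code for a semi-deterministic network, and write $Y=Y_0$ and $X=(X_0,\dots,X_K)$. By induction on time, $X^n$ is a function of $X_0^n$, and $X_i$ is a function of $(W,Y^{i-1})$.

Pass $X^n$ through the channel a second time, with fresh noise, to obtain $\tilde Y^n$. Restarting the relay functions every $n$ uses creates a memoryless channel from $X_0^n$ to $\tilde Y^n$ that needs no feedback. Hence $I(X^n;\tilde Y^n)\le nC$.

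Given $W$ and $E_i=(Y^{i-1},\tilde Y^{i-1})$, the outputs $Y_i$ and $\tilde Y_i$ are independent, each with law $p(\cdot|X_i)$. Therefore

$$I(W;Y^n)\le\sum_i\big[H(Y_i,\tilde Y_i|E_i)-2H(\tilde Y_i|X_i)\big]\le2\sum_i\big[H(\tilde Y_i|\tilde Y^{i-1})-H(\tilde Y_i|X_i)\big]\le2nC.$$

Fano's inequality gives $C_{\rm fb}\le2C$.

*Two relays:* The cut-set bound [20] remains valid with feedback. For some $p(x_1,x_2)$ it gives

$$C_{\rm fb}\le R^*:=\min\{L_1+L_2,\;L_2+I_1,\;L_1+I_2,\;I(X_1,X_2;Y)\},$$

where $I_1=I(X_1;Y|X_2)$ and $I_2=I(X_2;Y|X_1)$.

In [9, Theorem 1], let the auxiliary variable consist of an independent coin together with $X_2$ (with probability $\theta$) or $X_1$ (otherwise). That theorem then gives

$$C\ge\min\{L_1+L_2,\;L_2+\theta I_1,\;L_1+(1-\theta)I_2,\;I(X_1,X_2;Y)\}.$$

Put $\alpha=(R^*-L_2)^+\le I_1$ and $\beta=(R^*-L_1)^+\le I_2$, and note that $\alpha+\beta\le R^*$. If $\alpha+\beta=0$, then $C\ge R^*$. Otherwise, the choice $\theta=\alpha/(\alpha+\beta)$ gives $C\ge R^*-\alpha\beta/(\alpha+\beta)\ge\frac34R^*$. ∎
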